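# Minimax estimation in asynchronous functional linear regression by multiscale variogram correction

Claude

*Autonomous unpublished manuscript*

## Abstract

In longitudinal imaging studies, scans and clinical outcomes are seldom recorded at the same times. For functional linear regression with such data, Li, Zhu, Li and Zhu (2023) gave a kernel-weighted estimator with rate $n^{-4k/(10k+5)}$, where $k$ is an eigenvalue decay index. Synchronous data allow $n^{-k/(2k+1)}$. We determine the minimax rate in prediction norm. We assume exogenous errors, a fourth-moment condition, and noninformative visit times whose pair intensities are smooth and positive near the diagonal. We also assume a mean-square Hölder condition of order $\alpha\in(1/2,1]$, under which the first $q$ normalized scores of the covariate vary, on average, on time scales no shorter than $q^{-\gamma}$, with $0\le\alpha\gamma<k-1/2$. When two scans of a subject can be close in time, the minimax rate is $n^{-k/(2k+1+\gamma)}$, and a new estimator attains it without knowing $k$, $\alpha$ or $\gamma$. For $\gamma=0$, asynchrony therefore costs nothing in rate. When scans are separated by a fixed gap, we find a strictly slower minimax rate. An example shows that the earlier bound needs a condition on time scales beyond its published assumptions.

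**KEYWORDS** adaptive estimation, asynchronous longitudinal functional data, functional regression, minimax rate, reproducing kernel Hilbert space, variogram

## 1 | INTRODUCTION

Studies such as the Alzheimer's Disease Neuroimaging Initiative follow each participant with a few brain scans and a few cognitive tests. Each scan yields a curve and each test a score, but their dates need not agree. We ask how much accuracy this mismatch must cost when the score is regressed on the curve.

We work with the model of Li et al. (2023),

$$Y(t)=\int_0^1X(t,u)\beta_0(u)\,du+\epsilon(t),\qquad t\in[0,1],\tag{1}$$

where $\beta_0$ lies in a reproducing kernel Hilbert space (RKHS). The $n$ subjects are independent and identically distributed. Subject $i$ provides responses $Y_i(T_{ij})$, $j\le L_i$, and fully observed curves $X_i(S_{il},\cdot)$, $l\le M_i$. The numbers $L_i$ and $M_i$ are bounded.

Most work on asynchronous data concerns scalar covariates. Xiong and Dubin (2010) used binning, and Şentürk et al. (2013) pooled subjects by functional data methods. Cao et al. (2015) weighted each response–covariate pair by a kernel in its time difference and obtained the rate $n^{-2/5}$ for constant coefficients. Liu et al. (2023) and Zhong et al. (2024) developed kernel weighting further for varying-coefficient models. Chang et al. (2023) reached the root-$n$ rate for constant coefficients by calibrating the covariate through its principal components.

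For synchronous functional covariates, Yuan and Cai (2010) established the minimax rate, which is $n^{-k/(2k+1)}$ in our notation. Yan and Yao (2026) found the minimax rate when each curve is sampled discretely in $u$, removing bias with products of distinct measurements. Chen et al. (2022) used lagged curves as instruments for error-contaminated functional time series. Asynchronous functional covariates were treated with splines by Li et al. (2022) and in an RKHS by Li et al. (2023), the closest work to ours. Theorem 2 of the latter paper bounds the error of a kernel-weighted estimator by

$$O_p\{(nbh)^{-1/2}+h^k+b^2h^{-1/2}\},\tag{2}$$

where $b$ is the bandwidth and $h^{2k}$ is the penalty parameter. The best resulting rate is $n^{-4k/(10k+5)}$. We know of no faster rate for this problem, and of no lower bound that reflects asynchrony.

Our contributions, under Assumptions 1–5 of Section 3, are as follows. First, we construct an estimator for which the last term of (2) is absent whenever $b=O(h^\gamma)$ and a mild sample size condition holds. The index $\gamma\ge0$ measures how quickly high-order scores of $X$ change in time. The resulting rate is $n^{-k/(2k+1+\gamma)}$, which is the synchronous rate when $\gamma=0$. Second, we attain this rate with data-driven tuning. Third, we prove a matching lower bound. We also find the slower minimax rate that holds when covariate visits are never close, so Assumption 2 cannot be dropped. Finally, we show that (2) holds for mean-square Lipschitz scores with $\gamma=0$, that it can fail under its published assumptions, and how to correct it.

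Our estimator borrows three ideas: moment correction from replicate measurements (Fuller, 1987), iterated defect correction (Stetter, 1978), and cross-fitting of nuisance functions (Newey & Robins, 2018). The new step is to apply the correction over a sequence of bandwidths, from fine to coarse. The large variance of a fine bandwidth is then paid only in those unknown directions in which the covariate changes quickly.

Section 2 defines the estimator and Section 3 gives its rates. Section 4 contains the lower bounds and the comparison with (2). Proofs are in the Supporting Information at the end of the paper.

## 2 | RKHS-BASED ESTIMATION

### 2.1 | RKHS

Let $H^m$ be the Sobolev space on $[0,1]$ of integer order $m\ge1$, and let $J(f,g)=\int_0^1f^{(m)}g^{(m)}$. Write

$$X^f(t)=\int_0^1X(t,u)f(u)\,du,\qquad\delta^f(t,s)=X^f(t)-X^f(s),$$

$$V(f,g)=\int_0^1E\{X^f(t)X^g(t)\}\,dt,\qquad\|f\|_V^2=V(f,f),\qquad\|f\|_\lambda^2=V(f,f)+\lambda J(f,f).$$

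We call $\|\cdot\|_V$ the prediction norm. Under Assumption 1 below, $\|\cdot\|_\lambda$ is equivalent, uniformly in $\lambda$, to the norm used in (2).

Suppose that $\int E\|X(t)\|_{L^2}^2dt<\infty$ and that $V$ is positive definite. Then $\|\cdot\|_\lambda$ is equivalent to the Sobolev norm. Moreover, $H^m$ has a complete system $\{\varphi_\nu\}$ with

$$V(\varphi_\nu,\varphi_\mu)=1\{\nu=\mu\},\qquad J(\varphi_\nu,\varphi_\mu)=\kappa_\nu1\{\nu=\mu\},\qquad0=\kappa_1\le\kappa_2\le\cdots$$

(Yuan & Cai, 2010). We call $X^{\varphi_\nu}(t)$ the normalized scores.

For a bilinear form $A$, let $\|A\|_{\mathrm{op},\lambda}$, $\|A\|_{\mathrm{HS},\lambda}$ and $\mathrm{tr}_\lambda A$ be its operator norm, Hilbert–Schmidt norm and trace relative to $\|\cdot\|_\lambda$. The effective dimension is $d(\lambda)=\mathrm{tr}_\lambda V=\sum_\nu(1+\lambda\kappa_\nu)^{-1}$.

### 2.2 | Estimation

For $b\in\{1,1/2,1/4,\dots\}$, divide $[0,1]$ into intervals of length $b$. Let $w_b(t,s)=1/b$ if $t$ and $s$ lie in the same interval, and $w_b(t,s)=0$ otherwise. This is a symmetric density with uniform marginals. Define the variogram form

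$$\Delta_b(f,g)=\frac12\iint w_b(t,s)E\{\delta^f(t,s)\delta^g(t,s)\}\,dt\,ds.$$

When $E\{\epsilon(t)\mid X\}=0$, expanding the square gives

$$\iint w_bE\{Y(t)-X^\beta(s)\}^2dt\,ds=\|\beta-\beta_0\|_V^2+2\Delta_b(\beta,\beta_0)+\int E\epsilon^2(t)\,dt.$$

The mismatch thus changes the population loss only through $\Delta_b$, which can be estimated from pairs of covariate visits.

Let $N_i$ be the counting measure of the pairs $(T_{ij},S_{il})$, and let $N_i^X$ be that of the pairs $(S_{il},S_{il'})$ with $l\ne l'$. Denote their intensities by $\rho$ and $\rho_X$. To estimate them, divide $[0,1]^2$ into $\lceil n^{1/4}\rceil^2$ equal squares. Let $\Pi$ be the $L^2$ projection onto functions that are affine on each square, with kernel $\Pi(z,z')$. Split the subjects into two folds whose sizes differ by at most one. Let $\hat\rho_{(i)}(z)$ be the average of $\int\Pi(z,z')\,dN_{i'}(z')$ over the subjects $i'$ in the fold not containing $i$.

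For a quantity $F_i(t,s)$ computed from subject $i$, put

$$\mathbb M_bF=\frac1n\sum_{i=1}^n\iint\frac{w_b(t,s)}{\hat\rho_{(i)}(t,s)}F_i(t,s)\,dN_i(t,s),$$

omitting terms with $\hat\rho_{(i)}\le0$. Define $\mathbb M_b^X$ in the same way from $N_i^X$. Set

$$\mathcal L_b(\beta)=\mathbb M_b[\{Y(t)-X^\beta(s)\}^2],\quad\hat V_b(f,g)=\mathbb M_b\{X^f(s)X^g(s)\},\quad\hat\Delta_b(f,g)=\tfrac12\mathbb M_b^X(\delta^f\delta^g).$$

The tuning parameter is $\tau=(\lambda,b,D)$. Here $0<\lambda\le1$, $D\ge0$ is an integer, and $b\le b_*$, where $b_*$ is the fixed power of $1/2$ in Assumption 1. Put $b_j=2^{-j}b$ and $\lambda_j=\lambda/(1+j)^4$.

- **Step 1.** Let $\hat\beta_{(D)}$ minimize $\mathcal L_{b_D}(\beta)-\hat\Delta_{b_D}(\beta,\beta)+\lambda_DJ(\beta,\beta)$ over $H^m$.
- **Step 2.** For $j=D-1,\dots,0$, let $\hat\beta_{(j)}$ minimize $\mathcal L_{b_j}(\beta)-2\hat\Delta_{b_j}(\beta,\hat\beta_{(j+1)})+\lambda_jJ(\beta,\beta)$.

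The estimator is $\hat\beta_\tau=\hat\beta_{(0)}$. It is set to zero if some minimizer does not exist or is not unique. The data terms involve $\beta$ only through the numbers $X_i^\beta(S_{il})$. By the usual representer argument (Li et al., 2023, Theorem 1), each step is therefore a finite linear system.

Tuning is based on the quantity

$$R_n(\tau)=\lambda^{1/2}+\Big\{\frac{d(\lambda)}{nb}\Big\}^{1/2}+\sum_{j=0}^{D-1}\frac{1+\|\Delta_{b_j}\|_{\mathrm{HS},\lambda_j}}{(nb_j)^{1/2}}+\frac{d(\lambda_D)^{3/2}}{nb_D}.\tag{3}$$

Call $\tau$ *$(c_1,c_2)$-admissible* if

$$\|\Delta_{b_D}\|_{\mathrm{op},\lambda_D}\le c_1\qquad\text{and}\qquad c_2\,d(\lambda_D)^2\log^8n\le nb_D.\tag{4}$$

To choose $\tau$, reserve half of the subjects as a pilot sample. For this procedure we let $n$ denote the size of each half, which affects only constants. From the pilot sample, form empirical versions of (3) and (4) by replacing $\Delta_b$ with $\hat\Delta_b$ and $V$ with $\hat V_{b_*}$, including inside $d(\cdot)$ and the norms.

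Consider all $\tau$ for which $\lambda$ and $b_D$ are powers of $1/2$ in $[1/n,1]$. Let $\hat\tau$ minimize the empirical version $\hat R_n$ among those that are empirically $(1/3,4)$-admissible. Compute $\hat\beta_{\hat\tau}$ from the other half, and set it to zero if $\hat\tau$ is undefined.

## 3 | ASYMPTOTIC PROPERTIES

We write $x\asymp y$ when $x/y$ is bounded away from zero and infinity, and we put $h=\lambda^{1/(2k)}$.

**Assumption 1.** The visit times are independent of $(X_i,\epsilon_i)$, and $L_i$ and $M_i$ are bounded by a constant. The intensity $\rho$ is twice continuously differentiable on $[0,1]^2$ and positive on $\{|t-s|\le b_*\}$, for a known $b_*$.

**Assumption 2.** The intensity $\rho_X$ is twice continuously differentiable on $[0,1]^2$ and positive on $\{|t-s|\le b_*\}$.

Assumption 1 is the design condition of Li et al. (2023), with positivity required near the whole diagonal. Assumption 2 is additional. Both hold with $b_*=1$ if, given the bounded numbers of visits, the times are drawn independently from smooth positive densities, and $P(L_i\ge1,M_i\ge2)>0$. The densities are unknown and may differ between responses and covariates.

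**Assumption 3.** For all $t$, $E\{\epsilon(t)\mid X\}=0$ and $E\{\epsilon^2(t)\mid X\}\le C_0$. For all $f\in H^m$, $\int E\{X^f(t)^4\}dt\le C_0\|f\|_V^4$. Also $V(\beta_0,\beta_0)+J(\beta_0,\beta_0)\le C_0$.

**Assumption 4.** We have $\int E\|X(t)\|_{L^2}^2dt<\infty$, $V$ is positive definite on $L^2$, and $1+\kappa_\nu\asymp\nu^{2k}$ for some $k>3/2$.

The errors of a subject may be arbitrarily correlated, and no moment above the fourth is needed. The inequality $k>3/2$ follows from the rest of Assumption 4; see Section S1.

**Assumption 5.** There are $\alpha\in(1/2,1]$ and $\gamma\ge0$ with $\alpha\gamma<k-1/2$ such that, for all $q\ge1$ and all $t,s$,

$$\frac1q\sum_{\nu=1}^qE\{\delta^{\varphi_\nu}(t,s)^2\}\le C_0(q^\gamma|t-s|)^{2\alpha}.$$

Section S1 shows that, up to constants, this is equivalent to

$$E\sup_{\|f\|_\lambda\le1}\delta^f(t,s)^2\le Ch^{-1}(h^{-\gamma}|t-s|)^{2\alpha}\quad\text{for all }\lambda\le1.\tag{5}$$

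It is therefore unchanged when $V$ is replaced by an equivalent form. Assumption 8 of Li et al. (2023), with second derivatives bounded uniformly in $u$, gives

$$E\|X(t)-X(s)\|_{L^2}^2\le C_0|t-s|^2.\tag{6}$$

Together with their conditions $\|\varphi_\nu\|_{L^2}\le C\nu^a$ and $k>a+1/2$, this implies Assumption 5 with $\alpha=1$ and $\gamma=a$. Smaller values of $\gamma$ may apply. In particular, $\alpha=1$ and $\gamma=0$ if the normalized scores have uniformly bounded mean-square derivatives.

Our first bound does not use Assumption 5.

**Theorem 1.** *Suppose Assumptions 1–4 hold. For each $\varepsilon>0$ there are $A$ and $n_0$ such that, for all $n\ge n_0$ and every nonrandom $(1/2,1)$-admissible $\tau$,*

$$P\{\|\hat\beta_\tau-\beta_0\|_\lambda>AR_n(\tau)\}\le\varepsilon.$$

*The numbers $A$ and $n_0$ depend only on $\varepsilon$, the law of the visit times and the constants in the assumptions.*

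In (3), the coarsest bandwidth is charged the full effective dimension. In the sum, finer bandwidths are charged only through the Hilbert–Schmidt norm of the variogram. This leads to the main result.

**Theorem 2.** *Suppose Assumptions 1–5 hold. If $h\to0$, $b=O(h^\gamma)$, $nbh^4\ge\log^{11}n$ and $D=\lceil\log_2(1/h)\rceil$, then*

$$\|\hat\beta_\tau-\beta_0\|_\lambda=O_p\{(nbh)^{-1/2}+h^k\}.$$

*In particular, $h\asymp n^{-1/(2k+1+\gamma)}$ and $b\asymp h^\gamma$ give the rate $n^{-k/(2k+1+\gamma)}$.*

When $\gamma=0$, the bandwidth $b$ can stay fixed and the rate is that of synchronous data. With a single bandwidth ($D=0$), Assumption 5 guarantees the first condition in (4) only for $b$ of order $h^{\gamma+1/(2\alpha)}$ or smaller. This is why Step 2 is used.

**Theorem 3.** *Suppose Assumptions 1–4 hold.*

*(a) Under Assumption 5, $\|\hat\beta_{\hat\tau}-\beta_0\|_V=O_p(n^{-k/(2k+1+\gamma)})$.*

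*(b) Suppose instead that*

$$\lim_{b\to0}\ \sup_{|t-s|\le b}\ \sup_{\|f\|_V\le1}E\{\delta^f(t,s)^2\}=0.\tag{7}$$

*Then $\|\hat\beta_{\hat\tau}-\beta_0\|_V=O_p(n^{-k/(2k+1)})$.*

The choice $\hat\tau$ uses none of $k$, $\alpha$, $\gamma$ or $C_0$. Condition (7) holds for a centered covariate whose covariance is a function of $(u_1,u_2)$ times a continuous correlation function of $t-s$. An example is the correlation $e^{-|t-s|}$, which Li et al. (2023) use in simulations but which their differentiability assumption excludes.

The bounds in Theorems 2 and 3(a), and in Theorem 5 below, are uniform over models with the same visit-time law and the same constants.

## 4 | MINIMAX OPTIMALITY

Fix a visit-time law satisfying Assumption 1, a form $V$ satisfying Assumption 4, and $(\alpha,\gamma)$ as in Assumption 5. Let $\mathcal P$ be the set of models (1) that have this $V$ and satisfy Assumptions 3 and 5. Define

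$$\gamma^*=\frac\gamma2+\frac{2k+1}{4\alpha}.$$

Since $\alpha\gamma<k-1/2$, we have $\gamma^*>\gamma$.

**Theorem 4.** *Let $C_0$ be sufficiently large.*

*(a) For some $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{\mathcal P}P\{\|\check\beta-\beta_0\|_V\ge c\,n^{-k/(2k+1+\gamma)}\}\ge\frac12,$$

*where the infimum is over all estimators.*

*(b) Suppose that distinct covariate visits of a subject are always at least $\ell_0>0$ apart, which includes the case $M_i\le1$. Then the same bound holds with $\gamma^*$ in place of $\gamma$ in the exponent.*

By part (a), the rates of Theorems 2 and 3(a) are minimax, with no logarithmic gap. We can also find the minimax rate under the smoothness condition (6) itself.

**Corollary 1.** *Suppose Assumptions 1, 2 and 4 hold, and the $\varphi_\nu$ are orthogonal in $L^2$ with $\|\varphi_\nu\|_{L^2}\asymp\nu^a$, where $1/2<a<k$. Consider the models with this $V$ that satisfy Assumption 3 and (6), with $C_0$ sufficiently large. Their minimax rate in prediction norm is $n^{-k/(2k+a+1/2)}$, and $\hat\beta_{\hat\tau}$ attains it.*

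This rate is faster than $n^{-4k/(10k+5)}$ when $a<(2k+3)/4$. When $a>(2k+3)/4$, no estimator attains $n^{-4k/(10k+5)}$ uniformly over the class.

Now let $K_b(t)=K(t/b)/b$, with $K$ the Epanechnikov kernel. The estimator $\tilde\beta$ of Li et al. (2023) minimizes

$$\frac1n\sum_{i=1}^n\iint K_b(t-s)\{Y_i(t)-X_i^\beta(s)\}^2dN_i(t,s)+\lambda J(\beta,\beta).$$

**Theorem 5.** *Suppose Assumptions 1 and 3–5 hold, $b\to0$, $h\to0$ and $nbh^2\to\infty$. Then*

$$\|\tilde\beta-\beta_0\|_\lambda=O_p\{(nbh)^{-1/2}+h^k+b^{2\alpha}h^{-1/2-\alpha\gamma}\}.$$

*The choices $h\asymp n^{-1/(2k+1+\gamma^*)}$ and $b\asymp h^{\gamma^*}$ give the rate $n^{-k/(2k+1+\gamma^*)}$.*

Kernel weighting is therefore minimax for the designs of Theorem 4(b). For $\alpha=1$ and $\gamma=0$, Theorem 5 gives exactly (2). The table lists the minimax exponents for $\alpha=1$.

| Covariate visits | $\gamma=0$ | $0\le\gamma<k-1/2$ | Attained by |
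|---|---|---|---|
| Separated by a fixed gap | $4k/(10k+5)$ | $4k/(10k+5+2\gamma)$ | $\tilde\beta$ |
| Satisfying Assumption 2 | $k/(2k+1)$ | $k/(2k+1+\gamma)$ | $\hat\beta_{\hat\tau}$ |

The bound (2) can fail even for one fixed model. Let $\psi=\chi*\chi$, where $\chi$ is smooth, even, supported in $[-1/2,1/2]$, and $\int\chi^2=1$. Then $\psi$ is a smooth correlation function that vanishes outside $(-1,1)$. Let $Z_0,Z_1,\dots$ be independent centered stationary Gaussian processes with covariance $\psi$.

**Example 1.** Take $m=1$ and $L_i=M_i=1$, with independent uniform visit times. Put $\phi_1=1$ and $\phi_\nu(u)=\sqrt2\cos\{(\nu-1)\pi u\}$ for $\nu\ge2$, and let

$$X(t,\cdot)=\sum_\nu\nu^{-5}Z_\nu(\nu^4t)\phi_\nu,\qquad\beta_0=\sum_\nu\nu^{-2}\phi_\nu,\qquad\epsilon=Z_0.$$

Take $b=n^{-1/5}$ and $h=n^{-4/65}$. The hypotheses of Theorem 2 of Li et al. (2023) hold with $a=5$ and $k=6$, and (2) is $O_p(n^{-24/65})$. However, $\|\tilde\beta-\beta_0\|_\lambda\ge cn^{-13/40}$ with probability tending to one, and $13/40<24/65$.

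## 5 | DISCUSSION

Under our assumptions, the cost of asynchrony depends on the time scales of the scores and on whether covariate visits can be close together. A fixed positive fraction of subjects with two randomly timed scans is enough to obtain the faster rate.

The results are asymptotic, and we have not studied finite-sample performance. They also require exogeneity with respect to the whole covariate path. Apart from Theorem 3(b), we have not determined rates for $\alpha\le1/2$. Informative visit times, curves sampled sparsely in $u$, and inference based on $\hat\beta_\tau$ are left for future work.

## REFERENCES

Cao, H., Zeng, D. & Fine, J.P. (2015) Regression analysis of sparse asynchronous longitudinal data. *Journal of the Royal Statistical Society: Series B*, 77, 755–776.

Chang, X., Li, Y. & Li, Y. (2023) Asynchronous and error-prone longitudinal data analysis via functional calibration. *Biometrics*, 79, 3374–3387.

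Chen, C., Guo, S. & Qiao, X. (2022) Functional linear regression: dependence and error contamination. *Journal of Business & Economic Statistics*, 40, 444–457.

Fuller, W.A. (1987) *Measurement error models*. New York: Wiley.

Li, T., Li, T., Zhu, Z. & Zhu, H. (2022) Regression analysis of asynchronous longitudinal functional and scalar data. *Journal of the American Statistical Association*, 117, 1228–1242.

Li, T., Zhu, H., Li, T. & Zhu, H. (2023) Asynchronous functional linear regression models for longitudinal data in reproducing kernel Hilbert space. *Biometrics*, 79, 1880–1895.

Liu, C., Sun, Z. & Cao, H. (2023) Regression analysis of mixed sparse synchronous and asynchronous longitudinal covariates with varying-coefficient models. *Electronic Journal of Statistics*, 17, 3103–3142.

Newey, W.K. & Robins, J.M. (2018) Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

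Şentürk, D., Dalrymple, L.S., Mohammed, S.M., Kaysen, G.A. & Nguyen, D.V. (2013) Modeling time-varying effects with generalized and unsynchronized longitudinal data. *Statistics in Medicine*, 32, 2971–2987.

Stetter, H.J. (1978) The defect correction principle and discretization methods. *Numerische Mathematik*, 29, 425–443.

Tsybakov, A.B. (2009) *Introduction to nonparametric estimation*. New York: Springer.

Xiong, X. & Dubin, J.A. (2010) A binning method for analyzing mixed longitudinal data measured at distinct time points. *Statistics in Medicine*, 29, 1919–1931.

Yan, S. & Yao, F. (2026) Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

Yuan, M. & Cai, T.T. (2010) A reproducing kernel Hilbert space approach to functional linear regression. *Annals of Statistics*, 38, 3412–3444.

Zhong, R., Zhang, C. & Zhang, J. (2024) Locally sparse estimator of generalized varying coefficient model for asynchronous longitudinal data. *Statistica Sinica*, 34, 1903–1921.

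## SUPPORTING INFORMATION

### S1 | Preliminaries

The constants $c$ and $C$ may change from line to line and do not depend on $n$ or $\tau$. Put $r_n=n^{-1/2}\log n$.

Identify functions with their coefficients in $\{\varphi_\nu\}$, and identify linear and bilinear forms with their values on this system. Write $|\cdot|$ for a Hilbert space norm and $\|\cdot\|$ for the operator norm. Let $Q_\lambda=\mathrm{diag}\{(1+\lambda\kappa_\nu)^{-1/2}\}$. If $f=Q_\lambda v$, then $\|f\|_\lambda=|v|$ and $\|f\|_V=|Q_\lambda v|$. Relative to $\|\cdot\|_\lambda$, a form $A$ is represented by $Q_\lambda AQ_\lambda$.

*The inequality $k>3/2$.* Let $\mathcal C$ be the operator on $L^2$ with $V(f,g)=\langle\mathcal Cf,g\rangle_{L^2}$. It has finite trace, so its eigenvalues satisfy $\mu_l=o(1/l)$. Suppose $f$ is $L^2$-orthogonal to the first $l$ eigenfunctions and to the piecewise polynomials of degree below $m$ on $l$ equal intervals. By the Poincaré inequality, $V(f,f)\le C\mu_ll^{-2m}J(f,f)$. The min–max principle gives $\kappa_{(m+1)l+1}\ge cl^{2m}/\mu_l$, so $k>m+1/2$.

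*The form (5).* For $\lambda\le1$, we have $(1+\lambda\kappa_\nu)^{-1}\asymp\min\{1,(h\nu)^{-2k}\}$, and so $d(\lambda)\asymp1/h$. The left side of (5) equals $\sum_\nu(1+\lambda\kappa_\nu)^{-1}E\{\delta^{\varphi_\nu}(t,s)^2\}$. Split this sum at the points $2^l/h$, $l\ge0$. Assumption 5 bounds it by

$$C|t-s|^{2\alpha}\sum_{l\ge0}2^{-2kl}(2^l/h)^{1+2\alpha\gamma}.$$

Since $2k>1+2\alpha\gamma$, this proves (5). For the converse, take $h=1/q$.

*The variogram is a contraction.* Summing over the intervals $I$ that define $w_b$ gives

$$V(f,f)-\Delta_b(f,f)=\frac1b\sum_IE\Big\{\int_IX^f(t)\,dt\Big\}^2.$$

Hence

$$0\le\Delta_b\le V.\tag{S1}$$

In the next two lemmas, Assumptions 1–4 hold and $b\le b_*$. Both lemmas also hold for $\mathbb M_b^X$, with the same proofs. We write $E(\cdot\,;\Omega)$ for expectation restricted to an event $\Omega$.

**Lemma S1.** *There are an event $\Omega_n$ with $P(\Omega_n)\to1$ and a random function $\varrho_n$ with $|\varrho_n|\le Cr_n$ on $\Omega_n$, both determined by the visit times, with the following property. Let $F(t,s)$ be a function of $(X,\epsilon,t,s)$ with values in a separable Hilbert space and $\iint w_bE|F|^2<\infty$. Then*

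$$E\Big\{\Big|\mathbb M_bF-\iint w_b(1+\varrho_n)EF\Big|^2;\Omega_n\Big\}\le\frac C{nb}\iint w_bE|F|^2.$$

*Proof.* Let $\hat\rho$ be the estimate from one fold, so that $E\hat\rho=\Pi\rho$. The projection $\Pi$ reproduces affine functions and is bounded in supremum norm. Hence $\|\Pi\rho-\rho\|_\infty\le Cn^{-1/2}$.

On each square, use an orthonormal affine basis. Each of the $O(n^{1/2})$ coefficients of $\hat\rho$ is an average of independent variables that are bounded by $Cn^{1/4}$ and have variance at most $C$. By Bernstein's inequality and a union bound, with probability tending to one all coefficients are within $C(\log n/n)^{1/2}$ of their means. In that case $\|\hat\rho-\rho\|_\infty^2\le Cr_n$. Let $\Omega_n$ be the event that this holds for both folds and both intensities.

For large $n$ we then have, on the band $|t-s|\le b_*$, both $\hat\rho\ge c$ and

$$\frac\rho{\hat\rho}=1-\frac{\hat\rho-\Pi\rho}\rho+\varrho,\qquad\varrho=\frac{\rho-\Pi\rho}\rho+\frac{(\hat\rho-\rho)^2}{\rho\hat\rho},\qquad|\varrho|\le Cr_n.$$

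Condition on the fold that produced $\hat\rho$, and suppose its estimate satisfies the bound above. Consider the average of $\iint w_bF_i\hat\rho^{-1}dN_i$ over the other fold. Since $N_i$ has bounded mass and $w_b^2=w_b/b$, its conditional variance is at most $C(nb)^{-1}\iint w_bE|F|^2$. Its conditional mean is

$$\iint w_b(1+\varrho)EF-\iint\Phi\,(\hat\rho-\Pi\rho),$$

where $\Phi=w_bEF/\rho$ on the band and $\Phi=0$ elsewhere.

The last integral is a centered average of the independent variables $\iint\Pi\Phi\,dN_i$. Its second moment is at most

$$\frac Cn\iint|\Pi\Phi|^2\le\frac Cn\iint|\Phi|^2\le\frac C{nb}\iint w_bE|F|^2.$$

Now combine the two folds, and let $\varrho_n$ be the corresponding weighted average of their remainders $\varrho$. ∎

**Lemma S2.** *(i) Let $F^f$ be linear and continuous in $f\in H^m$, with $\iint w_bE(F^f)^2\le C\|f\|_V^2$. Put $\xi(f)=\mathbb M_bF^f-\iint w_bEF^f$. For every nonrandom bounded operator $T$,*

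$$E(|TQ_\lambda\xi|;\Omega_n)\le C\{\|TQ_\lambda\|_{\mathrm{HS}}(nb)^{-1/2}+\|T\|r_n\}.$$

*(ii) If $W$ is $\hat V_b-V$ or $\hat\Delta_b-\Delta_b$, then*

$$E(\|W\|_{\mathrm{op},\lambda};\Omega_n)\le C\{d(\lambda)(nb)^{-1/2}+r_n\},$$

$$E(\|W\|_{\mathrm{HS},\lambda}+|\mathrm{tr}_\lambda W|;\Omega_n)\le Cd(\lambda)\{(nb)^{-1/2}+r_n\}.$$

*Proof.* (i) Applying the moment bound to each row of $TQ_\lambda$ gives $\iint w_bE|TQ_\lambda F|^2\le C\|TQ_\lambda\|_{\mathrm{HS}}^2$. Apply Lemma S1 to $TQ_\lambda F$. By Cauchy–Schwarz, $|\iint w_b\varrho_nEF^f|\le Cr_n\|f\|_V$ for all $f$. The term containing $\varrho_n$ therefore has norm at most $C\|T\|r_n$.

(ii) Let $F^{f,g}$ be $X^f(s)X^g(s)$ or $\delta^f\delta^g/2$. The marginals of $w_b$ are uniform, so Assumption 3 and Cauchy–Schwarz give

$$\iint w_bE(F^{f,g})^2\le C\|f\|_V^2\|g\|_V^2.$$

Summing over entries gives $\iint w_bE\|F\|_{\mathrm{HS},\lambda}^2\le Cd(\lambda)^2$. Minkowski's inequality gives the same bound for $(\mathrm{tr}_\lambda F)^2$. Apply Lemma S1 to $Q_\lambda FQ_\lambda$ and to its trace. The term containing $\varrho_n$ is a form bounded by $Cr_n\|f\|_V\|g\|_V$. Its operator norm is thus at most $Cr_n$, and its Hilbert–Schmidt norm and absolute trace are at most $Cr_nd(\lambda)$. ∎

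### S2 | Proof of Theorem 1

Write $Q_j=Q_{\lambda_j}$ for $j\le D$, and put $Q_{D+1}=Q_D$. Define

$$A_j=Q_j\Delta_{b_j}Q_{j+1},\qquad G_j=Q_j(\hat V_{b_j}-V)Q_j,\qquad H_j=Q_j(\hat\Delta_{b_j}-\Delta_{b_j})Q_{j+1}.$$

By (S1), admissibility, and $\lambda_j/\lambda_{j+1}\le16$,

$$\|A_j\|\le1,\qquad\|A_D\|\le\tfrac12,\qquad\|A_j\|_{\mathrm{HS}}\le4\|\Delta_{b_j}\|_{\mathrm{HS},\lambda_j}.\tag{S2}$$

Let $\eta=\sum_{j=0}^D(\|G_j\|+\|H_j\|)$. Admissibility implies $D\le\log_2n$. Since $Q_j\le Q_D$, Lemma S2(ii) and a geometric sum give

$$E(\eta;\Omega_n)\le C\{d(\lambda_D)(nb_D)^{-1/2}+r_n\log n\}\le C\log^{-4}n.\tag{S3}$$

We may therefore work on $\Omega_n\cap\{\eta\le1/4\}$. The quadratic parts of the criteria are $I+G_j$ for $j<D$ and $I+G_D-A_D-H_D$ for $j=D$. Each is at least $I/4$, so all minimizers exist and are unique.

*The error recursion.* Put $e_j=\hat\beta_{(j)}-\beta_0$ and $e_{D+1}=e_D$. The first-order conditions say that, for $0\le j\le D$ and all $f$,

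$$(\hat V_{b_j}+\lambda_jJ)(e_j,f)=\xi_j(f)-\lambda_jJ(\beta_0,f)+\hat\Delta_{b_j}(f,e_{j+1}),\tag{S4}$$

where

$$\xi_j(f)=\mathbb M_{b_j}[\{\epsilon(t)+\delta^{\beta_0}(t,s)\}X^f(s)]+\hat\Delta_{b_j}(f,\beta_0).$$

By exogeneity and the symmetry of $w_{b_j}$, the population value of the first term is $-\Delta_{b_j}(f,\beta_0)$. This cancels the population value of the second term. By Assumption 3, both integrands satisfy the moment condition of Lemma S2(i). Hence $z_j=Q_j\xi_j$ satisfies

$$E(|Tz_j|;\Omega_n)\le C\{\|TQ_j\|_{\mathrm{HS}}(nb_j)^{-1/2}+\|T\|r_n\}.\tag{S5}$$

Let $y_j=\lambda_jQ_jJ(\beta_0,\cdot)$. Then $|y_j|^2\le\lambda_jJ(\beta_0,\beta_0)$, so $\bar y=\sum_j|y_j|\le C\lambda^{1/2}$.

Write $e_j=Q_ju_j$. Equation (S4) becomes

$$u_j=A_ju_{j+1}+z_j-y_j+v_j,\qquad v_j=H_ju_{j+1}-G_ju_j,\qquad u_{D+1}=u_D.$$

Set $B_j=I$ for $j<D$ and $B_D=(I-A_D)^{-1}$, so that $\|B_j\|\le2$. Solving the recursion gives

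$$u_j=\sum_{l=j}^DA_j\cdots A_{l-1}B_l(z_l-y_l+v_l),\tag{S6}$$

where an empty product is the identity.

*A crude bound at all levels.* Let $\bar u=\max_j|u_j|$ and $\bar z=\sum_j|z_j|$. Since $\sum_j|v_j|\le\eta\bar u$, (S2) and (S6) give $\bar u\le2(\bar z+\bar y+\eta\bar u)$. Hence $\bar u\le4(\bar z+\bar y)$.

*A sharp bound at level zero.* In (S6) with $j=0$, keep the last factor $A_{l-1}$ that acts on $z_l$. This gives

$$|u_0|\le|B_0z_0|+\sum_{l=1}^D|A_{l-1}B_lz_l|+4\bar y+8\eta\bar z.$$

By (S2) and (S5), the first two terms have restricted expectation at most

$$C\Big[\Big\{\frac{d(\lambda)}{nb}\Big\}^{1/2}+\sum_{j<D}\frac{\|\Delta_{b_j}\|_{\mathrm{HS},\lambda_j}}{(nb_j)^{1/2}}+r_n\log n\Big].$$

Also by (S5),

$$E(\bar z;\Omega_n)\le C\{d(\lambda_D)^{1/2}(nb_D)^{-1/2}+r_n\log n\}.$$

This bound and (S3) are both $O(1)$. Markov's inequality, applied to $\eta$ and $\bar z$ separately, gives

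$$\eta\bar z=O_p\{d(\lambda_D)^{3/2}/(nb_D)+r_n\log n\}.$$

Thus $\|e_0\|_\lambda=|u_0|=O_p\{R_n(\tau)+r_n\log n\}$, uniformly as stated. Finally,

$$R_n(\tau)\ge c\{h^k+(nh)^{-1/2}\}\ge cn^{-k/(2k+1)},$$

which dominates $r_n\log n$. ∎

### S3 | Proof of Theorem 2

By (S1), $\|\Delta_b\|_{\mathrm{HS},\lambda}^2\le\mathrm{tr}_\lambda\Delta_b$. Apply (5) at $\lambda_j$, for which $h$ becomes $h(1+j)^{-2/k}$. Using $b=O(h^\gamma)$ and $1+2\alpha\gamma<2k$, we obtain

$$\|\Delta_{b_j}\|_{\mathrm{HS},\lambda_j}^2\le Ch^{-1}4^{-\alpha j}(1+j)^4.\tag{S7}$$

At $j=D$, the right side is $O\{h^{2\alpha-1}\log^4(1/h)\}=o(1)$.

Next, $b_D\asymp bh$ and $d(\lambda_D)\le Ch^{-1}\log^{4/3}n$. Therefore

$$\frac{d(\lambda_D)^2\log^8n}{nb_D}\le\frac{C\log^{11}n}{nbh^3}\le Ch,\qquad\frac{d(\lambda_D)^{3/2}}{nb_D}\le\frac{C\log^2n}{(nbh^4)^{1/2}}(nbh)^{-1/2}.$$

In particular, $\tau$ is $(1/4,16)$-admissible for large $n$. By (S7) and $\alpha>1/2$, the sum in (3) is at most

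$$C(nb_D)^{-1/2}+C(nbh)^{-1/2}\sum_{j\ge0}2^{-(\alpha-1/2)j}(1+j)^2\le C(nbh)^{-1/2}.$$

Hence $R_n(\tau)\le C\{h^k+(nbh)^{-1/2}\}$, and Theorem 1 applies.

For the stated choices of $h$ and $b$, we have $nbh\asymp h^{-2k}$. Then $nbh^4\asymp h^{3-2k}$ grows as a power of $n$, so the conditions of the theorem hold. ∎

### S4 | Proof of Theorem 3

The grid produces $O(\log^3n)$ pairs $(b',\lambda')=(b_j,\lambda_j)$. Since $k>3/2$, each has

$$d(\lambda')\le C(n\log^4n)^{1/(2k)}\le Cn^{1/3}.$$

Consider the following quantities in the pilot sample:

- $\|\hat V_{b_*}-V\|_{\mathrm{op},\lambda'}$ and $|\mathrm{tr}_{\lambda'}\hat V_{b_*}/d(\lambda')-1|$, for all pairs;
- $\|\hat\Delta_{b'}-\Delta_{b'}\|_{\mathrm{HS},\lambda'}$, for pairs with $d(\lambda')^2\log^8n\le nb'$.

By Lemma S2(ii), each has restricted expectation $O(\log^{-4}n)$. By Markov's inequality and a union bound, all are at most $0.01$ with probability tending to one.

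On this event, $\hat V_{b_*}+\lambda'J$ lies between $0.99$ and $1.01$ times $V+\lambda'J$. Passing to the empirical inner product multiplies operator norms, Hilbert–Schmidt norms and traces of nonnegative forms by factors in $[1/1.01,1/0.99]$. In particular, the empirical effective dimension is within a factor of two of $d(\lambda')$.

If $\tau$ is empirically $(1/3,4)$-admissible, it follows that $d(\lambda_j)^2\log^8n\le nb_j$ for all $j\le D$. The bound on $\hat\Delta-\Delta$ then applies at every level. So $\tau$ is $(1/2,1)$-admissible and $\hat R_n(\tau)\asymp R_n(\tau)$; the added 1 in (3) absorbs the errors in the Hilbert–Schmidt norms. The same bounds show that every $(1/4,16)$-admissible grid point $\tau^*$ is empirically $(1/3,4)$-admissible.

For any such $\tau^*$, we conclude that $\hat\tau$ is $(1/2,1)$-admissible and $R_n(\hat\tau)\le CR_n(\tau^*)$. Applying Theorem 1 conditionally on the pilot sample gives

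$$\|\hat\beta_{\hat\tau}-\beta_0\|_V=O_p\{R_n(\tau^*)\}.$$

For (a), let $\tau^*$ be a grid point with the optimal orders in Theorem 2, and use Section S3.

For (b), take $D=0$ and $\lambda\asymp n^{-2k/(2k+1)}$. By (7), there is a fixed $b$ with $\Delta_b\le V/4$. This $\tau^*$ is $(1/4,16)$-admissible for large $n$, and $R_n(\tau^*)=O(n^{-k/(2k+1)})$. ∎

### S5 | Proofs of Theorem 4 and Corollary 1

*Common construction.* Let $\gamma'=\gamma$ in part (a) and $\gamma'=\gamma^*$ in part (b). Put

$$p=\lceil n^{1/(2k+1+\gamma')}\rceil,\qquad\ell=p^{-\gamma'},\qquad\epsilon(t)=Z_0(t/\ell).$$

Consider unit vectors $\omega$ with entries $\pm p^{-1/2}$ in coordinates $p+1,\dots,2p$ and zeros elsewhere. For $p\ge8$, the Varshamov–Gilbert bound provides a set $\mathcal W$ of at least $2^{p/8}$ such vectors, any two of which differ in at least $p/8$ coordinates (Tsybakov, 2009, Lemma 2.9). Thus $|\omega-\omega'|^2\ge1/2$ for distinct members.

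For each $\omega$ we define Gaussian scores $x_\nu(t)$ that are independent standard normal at each fixed $t$. We also define a vector $\theta_\omega$, and set

$$X(t)=\sum_\nu x_\nu(t)\,\mathcal C\varphi_\nu,\qquad\beta_0=\sum_\nu\theta_{\omega,\nu}\varphi_\nu.$$

The functions $\mathcal C^{1/2}\varphi_\nu$ are orthonormal in $L^2$, so $\sum_\nu\|\mathcal C\varphi_\nu\|_{L^2}^2\le\mathrm{tr}\,\mathcal C$ and the series converges. This $X$ has scores $x_\nu$, has the prescribed $V$, and satisfies the fourth-moment condition with constant 3.

Call a subject *close* if $|T_j-S_l|<\ell$ for some $j,l$. Since $\rho$ is bounded, this event has probability at most $C\ell$. With $c_0>0$ small, we will verify three properties:

1. Each model belongs to $\mathcal P$.
2. $|\theta_\omega-\theta_{\omega'}|\asymp c_0p^{-k}$ for distinct $\omega,\omega'\in\mathcal W$.
3. Given the visit times, the Kullback–Leibler divergence for one subject is at most $C|\theta_\omega-\theta_{\omega'}|^2$, and is zero unless the subject is close.

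The divergence between any two full samples is then at most $Cc_0^2n\ell p^{-2k}\le Cc_0^2p$. Fano's inequality states that, if all pairwise divergences are at most $\mathcal K$, every test among these models has maximal error probability at least $1-(\mathcal K+\log2)/\log|\mathcal W|$. This exceeds $1/2$ for small $c_0$ and large $n$. Since $V$-distances equal Euclidean distances between coefficient vectors, property 2 gives the theorem.

Below we use $1-\psi(t)\le C\min(1,t^2)\le C|t|^{2\alpha}$. We write $\Psi$ for the matrix with entries $\psi\{(T_j-T_{j'})/\ell\}$.

*Part (a).* Let $x_\nu(t)=Z_\nu(t/\ell)$ for $p<\nu\le2p$, and $x_\nu(t)=Z_\nu(0)$ otherwise. Let $\theta_\omega=c_0p^{-k}\omega$.

The average in Assumption 5 is zero for $q\le p$, and at most $C(p^\gamma|t-s|)^{2\alpha}$ for $q>p$. Also $(V+J)(\beta_0,\beta_0)\le Cc_0^2$. Properties 1 and 2 follow.

If the subject is not close, the responses are independent of the observed curves. Their law is $N\{0,(1+|\theta_\omega|^2)\Psi\}$, which does not depend on $\omega$.

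Otherwise, reveal the whole path of $X$, which can only increase the divergence. The law of $X$ does not depend on $\omega$. Given $X$, the response vector is Gaussian with covariance $\Psi$. The difference between its two means is distributed as $N(0,|\theta_\omega-\theta_{\omega'}|^2\Psi)$. The divergence is therefore at most $\tfrac12\mathrm{rank}(\Psi)|\theta_\omega-\theta_{\omega'}|^2$, which gives property 3.

*Part (b).* Take $n$ large enough that $\ell\le\ell_0$. Let $\mathbf e$ be the first unit vector in $\mathbb R^{2p}$, and put

$$a_1=\tfrac12\ell^\alpha,\qquad a_2=\tfrac12\ell^\alpha p^{1/2+\alpha\gamma},\qquad v=a_1\mathbf e+a_2\omega.$$

Since $2\alpha\gamma^*=k+1/2+\alpha\gamma$, we have $a_1a_2=p^{-k}/4$. Since $\alpha\gamma<k-1/2$, we have $a_1,a_2\le1/2$.

With $\mathbf Z=(Z_1,\dots,Z_{2p})^\top$, define the first $2p$ scores and the coefficients by

$$x(t)=(I-vv^\top)^{1/2}\mathbf Z(t/\ell_0)+vZ_{2p+1}(t/\ell),\qquad\theta_\omega=c_0\mathbf e+\vartheta v,\qquad\vartheta=\frac{c_0a_1}{1-|v|^2}.$$

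The remaining scores are standard normal, constant in time, and independent of everything else. For $\nu\le2p$,

$$E\{x_\nu(t)-x_\nu(s)\}^2\le C|t-s|^{2\alpha}(\ell_0^{-2\alpha}+v_\nu^2\ell^{-2\alpha}).$$

Also $\sum_{\nu\le q}v_\nu^2\ell^{-2\alpha}\le q^{1+2\alpha\gamma}$ for every $q$, so Assumption 5 holds. Moreover, $\vartheta a_2\asymp c_0p^{-k}$ and $(V+J)(\beta_0,\beta_0)\le Cc_0^2$. Properties 1 and 2 follow.

The choice of $\vartheta$ gives $v^\top\theta_\omega=\vartheta$ and $(I-vv^\top)\theta_\omega=c_0\mathbf e$. Hence

$$\mathrm{cov}\{x(s),Y(t)\}=c_0\psi\Big(\frac{t-s}{\ell_0}\Big)\mathbf e+\vartheta\,\psi\Big(\frac{t-s}\ell\Big)v,$$

$$\mathrm{cov}\{Y(s),Y(t)\}=c_0(c_0+\vartheta a_1)\psi\Big(\frac{t-s}{\ell_0}\Big)+(1+\vartheta^2)\psi\Big(\frac{t-s}\ell\Big).$$

Because of the gap, the vectors $x(S_l)$ are independent $N(0,I)$ under every $\omega$. Given them, the response vector is Gaussian. Its covariance $\Sigma$ depends on $v$ only through $\mathbf e^\top v$ and $|v|$, and so not on $\omega$. Its mean depends on $\omega$ only through the term

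$$\vartheta\sum_l\boldsymbol\psi_l\,v^\top x(S_l),\qquad\boldsymbol\psi_l=\big(\psi\{(T_j-S_l)/\ell\}\big)_j.$$

The errors are independent of $x$, so $\Sigma\succeq\Psi$. Also $\Psi-\boldsymbol\psi_l\boldsymbol\psi_l^\top\succeq0$, because it is the covariance of the errors given $\epsilon(S_l)$. Thus $\boldsymbol\psi_l$ lies in the range of $\Sigma$ and $\boldsymbol\psi_l^\top\Sigma^+\boldsymbol\psi_l\le1$, where $\Sigma^+$ is the pseudoinverse. The divergence equals

$$\tfrac12|\theta_\omega-\theta_{\omega'}|^2\sum_l\boldsymbol\psi_l^\top\Sigma^+\boldsymbol\psi_l.$$

All $\boldsymbol\psi_l$ vanish unless the subject is close, so property 3 holds. ∎

*Proof of Corollary 1.* Bessel's inequality and (6) give

$$\sum_{\nu\le q}E\{\delta^{\varphi_\nu}(t,s)^2\}\le Cq^{2a}|t-s|^2.$$

This is Assumption 5 with $\alpha=1$ and $\gamma=a-1/2$, so Theorem 3(a) gives the upper bound.

For the lower bound, orthogonality gives $\mathcal C\varphi_\nu=\varphi_\nu/\|\varphi_\nu\|_{L^2}^2$. The models of part (a) therefore satisfy

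$$E\|X(t)-X(s)\|_{L^2}^2\le Cp^{1-2a}p^{2\gamma}|t-s|^2=C|t-s|^2.$$

They belong to the class of the corollary when $C_0$ is large. ∎

### S6 | Proof of Theorem 5 and verification of Example 1

Define

$$\tilde V(f,g)=\frac1n\sum_i\iint K_b(t-s)X_i^f(s)X_i^g(s)\,dN_i,$$

$$\tilde\xi(f)=\frac1n\sum_i\iint K_b(t-s)\{\epsilon_i(t)+\delta_i^{\beta_0}(t,s)\}X_i^f(s)\,dN_i.$$

Let $B=E\tilde\xi$. The first-order condition is

$$(\tilde V+\lambda J)(\tilde\beta-\beta_0,f)=\tilde\xi(f)-\lambda J(\beta_0,f).$$

For small $b$, $\int K_b(t-s)\rho(t,s)\,dt$ is bounded above and away from zero. Hence $cV\le E\tilde V\le CV$.

We have $K_b^2\rho\le CK_b/b$, and the marginals of $K_b(t-s)$ are at most one. Independence across subjects and the moment bounds used in Lemma S2 then give

$$E\|\tilde V-E\tilde V\|_{\mathrm{HS},\lambda}^2\le\frac C{nbh^2}\to0,\qquad E|Q_\lambda(\tilde\xi-B)|^2\le\frac C{nbh}.$$

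With probability tending to one, $\tilde V+\lambda J$ therefore lies between fixed positive multiples of $V+\lambda J$. On that event,

$$c|Q_\lambda B|-\zeta_n\le\|\tilde\beta-\beta_0\|_\lambda\le C|Q_\lambda B|+\zeta_n,\qquad\zeta_n=O_p\{(nbh)^{-1/2}+h^k\}.\tag{S8}$$

Interchanging $t$ and $s$ in the integral defining $B$, and adding the two expressions, gives

$$2B(f)=-\iint K_b(t-s)\rho(s,t)E(\delta^{\beta_0}\delta^f)+\iint K_b(t-s)\{\rho(t,s)-\rho(s,t)\}E\{\delta^{\beta_0}X^f(s)\}.$$

For $|t-s|\le b$, inequality (5) at $\lambda=1$ gives $E(\delta^{\beta_0})^2\le Cb^{2\alpha}$. At general $\lambda$ it gives $E(\delta^f)^2\le Cb^{2\alpha}h^{-1-2\alpha\gamma}\|f\|_\lambda^2$. Also $|\rho(t,s)-\rho(s,t)|\le Cb$. By Cauchy–Schwarz,

$$|Q_\lambda B|\le C(b^{2\alpha}h^{-1/2-\alpha\gamma}+b^{1+\alpha})\le Cb^{2\alpha}h^{-1/2-\alpha\gamma}.$$

With (S8), this proves the bound. For the stated choices, all three terms have order $h^k$, and $nbh^2\asymp h^{1-2k}\to\infty$. ∎

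*Example 1.* Here $\rho\equiv1$, so our norm coincides with that of Li et al. (2023). We have $\varphi_\nu=\nu^5\phi_\nu$, $\kappa_\nu=\pi^2\nu^{10}(\nu-1)^2$ and $\beta_0=\sum_\nu\nu^{-7}\varphi_\nu\in H^1$. The hypotheses of their Theorem 2 are checked as follows.

- Their Assumptions 1–4 and 6 hold because $\rho$ is constant, $K$ is the Epanechnikov kernel, $\psi$ is smooth, and $\mathcal C$ is injective with a continuous kernel.
- Their Assumption 5 holds with $a=5$ and $k=6$.
- Their Assumption 7 holds because $X$ is Gaussian and stationary in $t$.
- Their Assumption 8 holds because the covariance is $\sum_\nu\nu^{-10}\psi\{\nu^4(t-s)\}\phi_\nu(u_1)\phi_\nu(u_2)$, whose terms have first and second time derivatives bounded by $C\nu^{-2}$.
- Their tuning conditions hold because $b^4/h\to0$ and $(nb)^{-1/2}h^{-25/4}=n^{-1/65}$.

In this model,

$$B(\varphi_\nu)=-\nu^{-7}\iint K_b(t-s)[1-\psi\{\nu^4(t-s)\}]\,dt\,ds.$$

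For small $b$, we have $\iint K_b\ge1/2$ and $\iint K_b|\psi\{\nu^4(t-s)\}|\le3/(2b\nu^4)$. Hence $|B(\varphi_\nu)|\ge\nu^{-7}/4$ for $2b^{-1/4}\le\nu\le4b^{-1/4}$.

In this range $\lambda\kappa_\nu\to0$ uniformly, because $hb^{-1/4}=n^{1/20-4/65}\to0$. Summing over the range gives $|Q_\lambda B|^2\ge cb^{13/4}$, that is, $|Q_\lambda B|\ge cn^{-13/40}$.

The derivation of (S8) did not use Assumption 5, and here $\zeta_n=O_p(n^{-24/65})=o_p(n^{-13/40})$. The claim follows. ∎
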